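\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}[1]{\mathrm{h}(#1)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Exact Modulus of Continuity of Differential Entropy for a Class of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact modulus of continuity, in total variation, of the differential entropy over the densities on $\bR^n$ that are bounded by $m$ and have $\alpha$th moment at most $v$. The formula holds at every distance and for all parameters for which this class has more than one member, and we exhibit a pair that attains it. In particular, at $L^1$ distance $\delta$ the optimal coefficient of $\delta\log(1/\delta)$ is $(n/\alpha+1)/2$, whereas the bound of Ghourchian, Gohari and Amini has $n/\alpha+2$. The same modulus applies to conditional entropy when the conditional densities are bounded by $m$. When the density is bounded only in $L^r$, $1<r<\infty$, we find the first two terms of the modulus at small distances.
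\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{or} a probability density $p$ on $\bR^n$, the differential entropy $\h{p}=-\int p\log p$ need not be finite, and where it is finite it need not depend continuously on $p$. A small amount of probability changes the entropy considerably if it is spread over a huge volume or packed into a tiny one. A moment constraint limits the first effect, and a bound on the density limits the second. We ask how far apart the entropies of two densities can be under these two constraints, given a bound on their total variation distance.

Conditions under which the entropies of a convergent sequence of densities converge are given in \cite{GH04,PP09} and are unified in \cite{God26} through uniform integrability. These results are qualitative. Polyanskiy and Wu \cite{PW16} control entropy differences by the Wasserstein distance, for densities whose log-gradient grows at most linearly. Without any smoothness, Ghourchian, Gohari and Amini \cite[Theorem 1]{GGA17} proved that two densities with supremum below $m$ and $\alpha$th moment below $v$ satisfy
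\begin{equation}\label{eq:GGA}
|\h{p}-\h{q}|\le c_1\delta+c_2\,\delta\log\frac1\delta,\qquad \delta=\|p-q\|_1,
\end{equation}
provided $\delta\le m$. Here $c_2=n/\alpha+2$, and $c_1$ is an explicit function of $n,\alpha,v,m$. They also bounded $|\h{p}|$. The recent work \cite{God26} recovers the convergence implied by \eqref{eq:GGA} but not its rate, and we know of no sharper bound for this class.

Much more is known for discrete and quantum entropies. The optimal bound in finite dimension is given in \cite{Zhang07,Aud07}, and its conditional versions in \cite{AS20,BCKLZ26}. Winter \cite{Win16} obtained bounds under an energy constraint, and the optimal ones for the Shannon and von Neumann entropies were found by Becker, Datta, Jabbour and Shirokov \cite{BDJ23,BDJS24}. Their proof couples the two variables and applies a Fano inequality, and one member of their extremal pair is a point mass. This does not carry over directly to densities, since the conditional laws in a maximal coupling have atoms. The relative entropy bound of \cite{BLT25}, in its classical form with a uniform reference measure, covers bounded densities on a set of finite volume, but not a moment constraint on $\bR^n$.

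In this paper we replace both estimates of \cite[Theorem 1]{GGA17} by the best possible ones. Whenever the class has more than one member, its modulus of continuity is the minimum of an explicit convex function of three real variables. It is attained by the uniform density on a ball and a generalized normal density that is clipped at height $m$ and damped outside that ball. It follows that the smallest admissible $c_2$ in \eqref{eq:GGA} is $(n/\alpha+1)/2$, and that no restriction on $\delta$ is needed. The same formula covers conditional entropies with bounded conditional densities, and costs other than powers, provided their partition function is finite. We also treat densities that are bounded only in $L^r$, $1<r<\infty$. For this larger class we do not find the exact modulus; we prove a bound valid at all distances and an asymptotic expansion with two sharp terms.

The growth of the constant in \eqref{eq:GGA} with the dimension is contrasted in \cite{GGA17} with the $\sqrt n$ behaviour in \cite{PW16}. We show that, under the scaling of $v$ and $m$ natural for product densities and above the threshold at which the class degenerates, the true order is $n$, and we compute the limiting constant.

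Our upper bound compares one density with a mixture of the other density and its complement. This device is used in finite dimension, with no moment constraint, by Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ26}. We multiply the mixture by a clipped exponential weight and show that, for the right weight, nothing is lost. The exponential tail of our extremal density parallels that of \cite{BDJ23,BDJS24}. Applying a maximum entropy bound to the difference of two densities, as we do in the $L^r$ case, is the idea of \cite{GGA17}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states the results and gives examples. The proofs occupy Section~\ref{sec:proofs}, with three lemmas deferred to the appendix.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural. We write $t_+=\max\{t,0\}$, $\eta(t)=-t\log t$ with $\eta(0)=0$, and $\|\bx\|_\alpha^\alpha=\sum_i|x_i|^\alpha$. The entropy $\h{p}=\int\eta(p)\ud\bx$ is said to exist if the integral converges absolutely. The total variation distance between two laws is $\sup_A|P(A)-Q(A)|$. For densities it equals $\int(p-q)_+=\frac12\|p-q\|_1$. We often use the following form of $\log x\le x-1$:
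\begin{equation}\label{eq:gibbs}
\eta(t)\le t\log\frac1k+k-t,\qquad t\ge0,\ k>0.
\end{equation}

\begin{definition}[Classes and moduli]
Fix $n\in\mathbb N$ and $\alpha,v,m>0$. For $1<r\le\infty$, let $\cC_r$ be the set of probability densities $p$ on $\bR^n$ with $\int\|\bx\|_\alpha^\alpha\,p(\bx)\ud\bx\le v$ and
\[
\int p^r\ud\bx\le m^{r-1}\quad(r<\infty),\qquad\qquad p\le m\ \text{ a.e.}\quad(r=\infty).
\]
Thus $\cC_\infty\subset\cC_r$. For $0<\eps\le1$, the modulus of continuity of the entropy on $\cC_r$ is
\[
\omega_r(\eps)=\sup\left\{|\h{p}-\h{q}|:\ p,q\in\cC_r,\ \tfrac12\|p-q\|_1\le\eps\right\}.
\]
\end{definition}

\begin{definition}[Normalized parameters]\label{def:norm}
Let $d=n/\alpha$, and let $V=[2\Gamma(1+1/\alpha)]^n/\Gamma(1+d)$ be the volume of $\{\|\bx\|_\alpha\le1\}$. Set
\begin{equation}\label{eq:norm}
\mathrm{d}\mu=m\ud\bx,\qquad c(\bx)=(mV)^{1/d}\|\bx\|_\alpha^\alpha,\qquad B=\{c\le1\},\qquad u=(mV)^{1/d}v,
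\end{equation}
and
\[
u_\infty=\frac{d}{d+1},\qquad \Delta=u-u_\infty,\qquad \gamma_d=\log\frac{\ue^d\,\Gamma(d+1)}{d^d}.
\]
\end{definition}

With this normalization, $\mu\{c\le t\}=t^d$, $\mu(B)=1$ and $\int_Bc\ud\mu=u_\infty$. We have $\gamma_d\ge0$, because $\Gamma(d+1)\ge d^d\int_d^\infty\ue^{-t}\ud t$, and Stirling's formula gives $\gamma_d=\frac12\log(2\pi d)+o(1)$ as $d\to\infty$.

A density $p$ corresponds to the $\mu$-density $f=p/m$. This preserves total variation distances, and
\begin{equation}\label{eq:H}
H(f):=\int\eta(f)\ud\mu=\h{p}+\log m.
\end{equation}
The conditions defining $\cC_r$ become $\int cf\ud\mu\le u$ together with $\int f^r\ud\mu\le1$, or with $f\le1$ if $r=\infty$. For a $\mu$-density $f\le1$,
\[
\int cf\ud\mu-u_\infty=\int(c-1)(f-\one_B)\ud\mu\ge0,
\]
with equality only if $f=\one_B$ a.e. Hence $\cC_\infty$ is empty if $u<u_\infty$ and has a single member if $u=u_\infty$.

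\begin{definition}[Admissible cost]\label{def:adm}
Let $(\cX,\mu)$ be a measure space with $\mu(\cX)=\infty$, let $c:\cX\to[0,\infty)$ be measurable, and let $\mu(B)=1$. We call $(\cX,\mu,c,B)$ admissible if
\[
Z(\lambda):=\int\ue^{-\lambda c}\ud\mu<\infty\quad\text{for all }\lambda>0,
\]
and there is a number $c_0$ such that $c\le c_0$ on $B$ and $c\ge c_0$ on the complement $\bar B$.
\end{definition}

An admissible $\mu$ is $\sigma$-finite, since $\mu\{c\le t\}\le\ue^tZ(1)$. The choice \eqref{eq:norm} is admissible, with $c_0=1$ and $Z(\lambda)=\Gamma(d+1)\lambda^{-d}$. We write $H(f)=\int\eta(f)\ud\mu$ in the general case as well.

\begin{definition}[The function $\Omega$]
Let $\Psi(z)=\ue^z$ for $z\le0$ and $\Psi(z)=1+z$ for $z>0$. For an admissible cost, $u>\int_Bc\ud\mu$ and $0<\eps\le1$, put
\begin{align}
D(a,\lambda,\tau)&=\lambda u+\tau\eps-a-1+\int\Psi\left(a-\lambda c-\tau\one_{\bar B}\right)\ud\mu,\label{eq:D}\\
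\Omega(u,\eps)&=\min_{a\in\bR,\ \lambda>0,\ \tau\ge0}D(a,\lambda,\tau).\label{eq:Omega}
\end{align}
\end{definition}

The function $D$ is convex, and Lemma~\ref{lem:dual} shows that the minimum exists. Unless another cost is specified, $\Omega$ refers to \eqref{eq:norm}. The integral in \eqref{eq:D} is then
\[
\int_0^1\Psi(a-\lambda t)\ud(t^d)+\int_1^\infty\Psi(a-\tau-\lambda t)\ud(t^d),
\]
so $\Omega$ depends on $n,\alpha,v,m$ only through $d$ and $u$.

\section{Main Results}\label{sec:main}
The first theorem gives the extreme values of the entropy on $\cC_\infty$ and its exact modulus of continuity.

\begin{theorem}\label{thm:main}
Let $u>u_\infty$. The entropy of every $p\in\cC_\infty$ exists and satisfies
\begin{equation}\label{eq:range}
-\log m\le\h{p}\le-\log m+\Omega(u,1),
\end{equation}
and both bounds are attained. Moreover, for every $0<\eps\le1$,
\begin{equation}\label{eq:exact}
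\omega_\infty(\eps)=\Omega(u,\eps).
\end{equation}
If $(a,\lambda,\tau)$ is a minimizer in \eqref{eq:Omega}, the supremum defining $\omega_\infty(\eps)$ is attained by
\begin{equation}\label{eq:pair}
p^*=m\min\left\{1,\ \exp\left(a-\lambda c-\tau\one_{\bar B}\right)\right\},\qquad q^*=m\one_B.
\end{equation}
\end{theorem}

\begin{remark}
The class $(\alpha,v,m)\text{--}\mathcal{AC}^n$ of \cite{GGA17} is defined like $\cC_\infty$, but with strict inequalities. It is contained in $\cC_\infty$, and it contains the class $\cC_\infty$ with parameters $v'<v$ and $m'<m$. As a finite infimum of affine functions, $\Omega(\cdot,\eps)$ is concave and hence continuous on $(u_\infty,\infty)$. So the class of \cite{GGA17} is nonempty exactly when $u>u_\infty$, and its modulus is also $\Omega(u,\eps)$.
\end{remark}

The modulus can be estimated closely without solving the minimization.

\begin{corollary}\label{cor:closed}
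Let $u>u_\infty$. For every $0<\eps\le1$,
\begin{equation}\label{eq:closed}
d\eps\log\left(1+\frac\Delta\eps\right)\le\omega_\infty(\eps)\le d\eps\log\left(1+\frac\Delta\eps\right)+\eps\log\frac\ue\eps+\gamma_d\,\eps.
\end{equation}
As $\eps\to0$ with the other parameters fixed,
\begin{equation}\label{eq:expansion}
\omega_\infty(\eps)=(d+1)\,\eps\log\frac1\eps+\left(1+\gamma_d+d\log\Delta\right)\eps+o(\eps).
\end{equation}
Inequality \eqref{eq:GGA} holds for all $p,q\in\cC_\infty$, at every distance $0<\delta\le2$, with
\begin{equation}\label{eq:constants}
c_1=\frac{1+\gamma_d+d\log(1+\Delta)+(d+1)\log2}{2},\qquad c_2=\frac12\left(\frac n\alpha+1\right).
\end{equation}
With any smaller $c_2$ it fails, whatever the value of $c_1$.
\end{corollary}

We deduce Theorem~\ref{thm:main} from a more general statement, which allows side information and any admissible cost. If $X$ has conditional $\mu$-density $f_w\le1$ given $W=w$, we write $H(X|W)=\mathbb E[H(f_W)]\in[0,\infty]$.

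\begin{theorem}\label{thm:cond}
Let $(\cX,\mu,c,B)$ be admissible, $u>\int_Bc\ud\mu$ and $0<\eps\le1$. Let $(X,W)$ and $(Y,W')$ take values in $\cX\times\mathcal W$, where $\mathcal W$ is any measurable space. Assume that $X$ given $W=w$ and $Y$ given $W'=w$ have jointly measurable $\mu$-densities $f_w\le1$ and $g_w\le1$. If $\mathbb E[c(X)]\le u$ and the laws of the two pairs are within total variation distance $\eps$, then $H(X|W)$ is finite and
\begin{equation}\label{eq:cond}
H(X|W)-H(Y|W')\le\Omega(u,\eps).
\end{equation}
Equality is attained with $W=W'$ constant and $Y$ uniform on $B$. Furthermore, $\Omega(u,\eps)\to0$ as $\eps\to0$.
\end{theorem}

\begin{remark}
The laws of $W$ and $W'$ may differ, and no moment of $Y$ is constrained. For the cost \eqref{eq:norm}, the left side of \eqref{eq:cond} is the difference of two conditional differential entropies, and the density hypothesis says that the conditional Lebesgue densities are at most $m$. For counting measure on $\{0,1,2,\dots\}$ with $B=\{0\}$, the density hypothesis is automatic, and the case of constant $W=W'$ recovers the optimal bound of \cite[Theorem 3]{BDJS24}.
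\end{remark}

We now allow unbounded densities. For $1<r<\infty$, put $\beta=1/(r-1)$ and
\begin{align}
\kappa_\beta&=\max_{0<\theta\le1}\left\{\beta\log\theta+\frac{\eta(1-\theta)}{\theta}\right\}\in[0,1],\label{eq:kappa}\\
u_r&=\frac{d}{d+\beta+1}\left[\left(\frac{\beta+1}{d+\beta+1}\right)^{\beta}\frac{\Gamma(d+\beta+1)}{\Gamma(d+1)\Gamma(\beta+1)}\right]^{1/d}.\label{eq:ur}
\end{align}
By Lemma~\ref{lem:moment}, $\cC_r$ is empty if $u<u_r$ and has a single member if $u=u_r$.

\begin{theorem}\label{thm:Lr}
Let $1<r<\infty$ and $u>u_r$. Put $K=\gamma_d+d\log u+\kappa_\beta$ and $b=(u_r/u)^{d/(d+\beta)}$. The entropy exists on $\cC_r$, and any $p,q\in\cC_r$ with $\frac12\|p-q\|_1=\eps>0$ satisfy
\begin{equation}\label{eq:Lrbound}
|\h{p}-\h{q}|\le(1+d+\beta)\,\eps\log\frac1\eps+K\eps.
\end{equation}
As $\eps\to0$ with the other parameters fixed,
\begin{equation}\label{eq:Lrexp}
\omega_r(\eps)=(1+d+\beta)\,\eps\log\frac1\eps+\left[K+(d+\beta)\log(1-b)\right]\eps+o(\eps).
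\end{equation}
\end{theorem}

The examples below evaluate the modulus in a special case, find its growth with the dimension, and show that the condition on $Z$ cannot be dropped.

\begin{example}
Let $\alpha=n$, so that $d=1$. This includes a real variable with a first moment constraint and a complex variable with a power constraint. Suppose that $1/2<u\le1$, and put $L=\sqrt{2u-1}$ and $\chi(s)=s-1+\ue^{-s}$. For $0<s\le1$ take
\[
\lambda=s/L,\qquad a=\lambda-s,\qquad \tau=-s-\log\chi(s)\ge0.
\]
As a function of $t=c(\bx)$, the ratio $p^*/m$ in \eqref{eq:pair} equals $1$ on $[0,1-L]$, $\ue^{-\lambda(t-1+L)}$ on $[1-L,1]$, and $\chi(s)\ue^{-\lambda(t-1)}$ for $t>1$. Integration shows that its mass is $1$, its mean is $(1+L^2)/2=u$, and its mass on $t>1$ is $L\chi(s)/s$. If $\eps$ has this last value, the gradient \eqref{eq:grad} of the convex function $D$ vanishes. Computing the entropy then gives
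\[
\eps=\frac{L\chi(s)}{s},\qquad \omega_\infty(\eps)=L(1-\ue^{-s})-\eps\log\chi(s).
\]
This covers $0<\eps\le L/\ue$. For larger $\eps$ the point with $s=1$, which has $\tau=0$, remains optimal, and $\omega_\infty(\eps)=L$.

For instance, let $n=\alpha=v=1$, $m=1/2$ and $\|p-q\|_1=0.01$. The bound of \cite{GGA17} is about $0.178$, the upper bound in \eqref{eq:closed} is about $0.05957$, and the exact value is about $0.05948$.
\end{example}

\begin{example}
Fix $\alpha$ and let $v=\sigma n$ and $m=\rho^n$, as for a product of $n$ equal densities. By Stirling's formula, $u\to\bar u=\ue\alpha\sigma[2\rho\,\Gamma(1+1/\alpha)]^\alpha$, while $u_\infty\to1$. If $\bar u<1$, the class is empty for large $n$. If $\bar u>1$, the two sides of \eqref{eq:closed} differ by $O(\log n)$, and
\[
\lim_{n\to\infty}\frac{\omega_\infty(\eps)}{n}=\frac\eps\alpha\log\left(1+\frac{\bar u-1}{\eps}\right)>0.
\]
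Thus no bound of order $\sqrt n$ is possible in this regime.
\end{example}

\begin{example}
Take Lebesgue measure on $\bR$, $B=[-\frac12,\frac12]$ and $c(x)=[\log(1+|x|)]^s$. For $s>1$ this cost is admissible, so Theorem~\ref{thm:cond} gives uniform continuity, with the exact modulus, without any moment of positive order. For $s=1$ we have $Z(\lambda)=\infty$ for $\lambda\le1$, and continuity fails for every $u>\int_Bc$. Indeed, let
\[
f=(1-\eps)\one_B+\eps\,\ue^{-t/\eps}\one_{[0,\exp(t/\eps)]},\qquad 0<t<u-\int_Bc.
\]
Then $f\le1$, and $\int cf\le\int_Bc+t+\eps\log2\le u$ for small $\eps$. The density $f$ is within distance $\eps$ of $\one_B$, yet $H(\one_B)=0$ and, by concavity, $H(f)\ge t$.
\end{example}

\section{Proofs of the Main Results}\label{sec:proofs}
From here on, integrals with no indicated measure are taken with respect to $\mu$, and ``density'' means probability density with respect to $\mu$.

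\subsection{Proof of \eqref{eq:cond}: The bound with side information}
If $0\le f\le1$, then \eqref{eq:gibbs} with $k=\ue^{-c}$ gives $0\le\eta(f)\le cf+\ue^{-c}$. Hence $0\le H(X|W)\le u+Z(1)$.

Fix a minimizer $(a,\lambda,\tau)$ in \eqref{eq:Omega}. By Lemma~\ref{lem:dual}, $a\le\lambda c_0$, so $a-\lambda c\le0$ on $\bar B$. Let $f,g\le1$ be densities with $\int cf<\infty$, and let $\pi,\pi'\ge0$ be numbers. Define
\[
k=\min\{1,\ue^{a-\lambda c}\},\qquad \xi=g+\ue^{-\tau}(1-g).
\]
Applying \eqref{eq:gibbs} with $k\xi$ in place of $k$ and integrating, we obtain
\begin{equation}\label{eq:three}
H(f)\le\int f\log\frac1\xi+\int f\log\frac1k+\int k\xi-1.
\end{equation}
We estimate the three integrals in turn.

First, $\max\{g,\ue^{-\tau}\}\le\xi\le1$ and $\pi f\le\pi'g+(\pi f-\pi'g)_+$. We use $\xi\ge g$ on the first summand and $\xi\ge\ue^{-\tau}$ on the second. With the convention $0\cdot\infty=0$, this yields
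\begin{equation}\label{eq:first}
\pi\int f\log\frac1\xi\le\pi'H(g)+\tau\int(\pi f-\pi'g)_+.
\end{equation}

Second, $\log(1/k)=\lambda c-a+(a-\lambda c)_+$, and the last term vanishes on $\bar B$. Since $f\le1$,
\begin{equation}\label{eq:second}
\int f\log\frac1k\le\lambda\int cf-a+\int_B(a-\lambda c)_+.
\end{equation}

Third, let $k_0=\ue^{a-\lambda c_0}\le1$. On $B$ we have $k\ge k_0$ and $g\le\one_B$, and on $\bar B$ both inequalities are reversed. As $g$ and $\one_B$ have equal mass,
\[
\int k(g-\one_B)=\int(k-k_0)(g-\one_B)\le0.
\]
Since $\xi=\ue^{-\tau}+(1-\ue^{-\tau})g$ and $\tau\ge0$, it follows that
\begin{equation}\label{eq:third}
\int k\xi\le\int_Bk+\ue^{-\tau}\int_{\bar B}k.
\end{equation}

On $B$ we have $k+(a-\lambda c)_+=\Psi(a-\lambda c)$, and on $\bar B$ we have $\ue^{-\tau}k=\Psi(a-\lambda c-\tau)$. Therefore \eqref{eq:three}--\eqref{eq:third} combine to give
\begin{equation}\label{eq:fibre}
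\pi H(f)\le\pi'H(g)+\tau\int(\pi f-\pi'g)_+
+\pi\left[\lambda\int cf-a-1+\int\Psi\left(a-\lambda c-\tau\one_{\bar B}\right)\right].
\end{equation}

Let $\nu$ be the sum of the laws of $W$ and $W'$, and let $\pi(w)$ and $\pi'(w)$ be the Radon--Nikodym derivatives of these laws with respect to $\nu$. The hypotheses say that
\[
\iint\left(\pi(w)f_w-\pi'(w)g_w\right)_+\ud\mu\ud\nu\le\eps,\qquad \iint\pi(w)\,cf_w\ud\mu\ud\nu\le u.
\]
In particular, $\int cf_w<\infty$ for almost every $w$ with $\pi(w)>0$; where $\pi(w)=0$, \eqref{eq:fibre} is trivial. Integrating \eqref{eq:fibre} over $w$ gives $H(X|W)\le H(Y|W')+D(a,\lambda,\tau)$, which is \eqref{eq:cond}.

For equality, take the density $f^*$ of Lemma~\ref{lem:dual} and $g=\one_B$. Then $\int cf^*=u$, the distance between the two densities is $\int(f^*-\one_B)_+=\int_{\bar B}f^*\le\eps$, and $H(f^*)-H(\one_B)=\Omega(u,\eps)$.

Finally, for every $\lambda>0$,
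\[
0\le\Omega(u,\eps)\le D\left(0,\lambda,\log\tfrac1\eps\right)\le\lambda u+\eps\log\tfrac1\eps+\eps Z(\lambda).
\]
Letting $\eps\to0$ and then $\lambda\to0$ completes the proof of Theorem~\ref{thm:cond}.

\subsection{Proof of \eqref{eq:range} and \eqref{eq:exact}: The extreme values and the exact modulus}
We use the cost \eqref{eq:norm} and the identity \eqref{eq:H}. Theorem~\ref{thm:cond} with constant side information shows that the entropy exists on $\cC_\infty$. Applied to $(p,q)$ and to $(q,p)$, it gives $\omega_\infty(\eps)\le\Omega(u,\eps)$. The pair attaining equality above is \eqref{eq:pair}. Both of its members belong to $\cC_\infty$, because their normalized moments are $u$ and $u_\infty<u$. This proves \eqref{eq:exact}.

The lower bound in \eqref{eq:range} is $H(f)\ge0$, with equality for $f=\one_B$. The upper bound and its attainment are the case $\eps=1$, $q=q^*$ of what we have just proved.

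\subsection{Proof of \eqref{eq:closed}--\eqref{eq:constants}: Explicit estimates}
Let $f^*$ be as in Lemma~\ref{lem:dual}, and put
\[
\eps'=\int_{\bar B}f^*=\int_B(1-f^*)\in(0,\eps].
\]
Since $\eta(t)\le1-t$, we have $\int_B\eta(f^*)\le\eps'$. Since $c\le1$ on $B$, we have $\int_Bcf^*\ge u_\infty-\eps'$, and hence $\int_{\bar B}cf^*\le\Delta+\eps'$. Lemma~\ref{lem:maxent}, applied to $f^*\one_{\bar B}$, gives
\[
\omega_\infty(\eps)=H(f^*)\le d\eps'\log\left(1+\frac{\Delta}{\eps'}\right)+\eps'\log\frac{\ue}{\eps'}+\gamma_d\,\eps'.
\]
Each of the three terms is nondecreasing in $\eps'\in(0,1]$, so the upper bound in \eqref{eq:closed} follows. Inserting $1+\Delta/\eps\le(1+\Delta)/\eps$ and $\eps=\delta/2$ gives \eqref{eq:GGA} with the constants \eqref{eq:constants}.

For the lower bound in \eqref{eq:closed}, let $R=1+\Delta/\eps$ and
\[
f=(1-\eps)\one_B+\eps R^{-d}\one_{\{c\le R\}}.
\]
This density is at most $1$, lies within distance $\eps$ of $\one_B$, and has $\int cf=u_\infty(1-\eps+\eps R)=u_\infty(1+\Delta)\le u$. By concavity, $H(f)\ge d\eps\log R$.

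The upper half of \eqref{eq:expansion} follows from \eqref{eq:closed}. For the lower half, fix $0<s<\Delta$ and take $\phi_\eps$ from Lemma~\ref{lem:maxent} with $R=1$. For small $\eps$, the density $f=(1-\eps)\one_B+\phi_\eps$ satisfies both constraints, and it is at distance exactly $\eps$ from $\one_B$. Its entropy is
\[
H(f)=\eta(1-\eps)+\int\eta(\phi_\eps)=(d+1)\,\eps\log\frac1\eps+(1+\gamma_d+d\log s)\,\eps+o(\eps).
\]
Letting $s\uparrow\Delta$ proves \eqref{eq:expansion}. For small $\eps$, the same pairs violate \eqref{eq:GGA} if $c_2<(d+1)/2$.

\subsection{Proof of \eqref{eq:Lrbound} and \eqref{eq:Lrexp}: Unbounded densities}
For $f\ge0$ we have $-\beta f^r\le\eta(f)\le cf+\ue^{-c}$. So $\eta(f)$ is integrable whenever $cf$ and $f^r$ are, and the entropy exists on $\cC_r$.

\emph{Upper bounds.} Let $f=p/m$ and $g=q/m$, where $p,q\in\cC_r$ are at distance exactly $\eps$. By symmetry it suffices to bound $H(f)-H(g)$. Write
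\[
f_0=\min\{f,g\},\qquad \phi=f-f_0,\qquad \psi=g-f_0,
\]
so that $\int\phi=\int\psi=\eps$. Since $\eta(f)\le\eta(f_0)+\eta(\phi)$,
\begin{equation}\label{eq:split}
H(f)-H(g)\le\int\eta(\phi)+\int\left[\eta(f_0)-\eta(g)\right].
\end{equation}
The last integrand vanishes where $\psi=0$. Elsewhere put $\theta=\psi/g\in(0,1]$, so that $f_0=(1-\theta)g$ and
\begin{equation}\label{eq:identity}
\eta(f_0)-\eta(g)=\psi\left[\log g+\frac{\eta(1-\theta)}{\theta}\right].
\end{equation}
Fix $0<y\le1$, and set $\Lambda=\kappa_\beta-\beta+\beta\log(y/\eps)$ and $T=\ue^{\Lambda-1}$. Where $g\le T$, the right side of \eqref{eq:identity} is at most $\Lambda\psi$, because $\eta(1-\theta)\le\theta$. Where $g>T$, we use \eqref{eq:kappa}, the relation $r\beta=1+\beta$, and $\log x\le x-1$ at $x=\eps g^r/(y\psi)$, to bound it by
\[
\psi\left[\kappa_\beta+\beta\log\frac{g^r}{\psi}\right]\le\Lambda\psi+\frac{\beta\eps}{y}\,g^r.
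\]
Consequently,
\begin{equation}\label{eq:head}
\int\left[\eta(f_0)-\eta(g)\right]\le\eps\Lambda+\frac{\beta\eps}{y}\int_{\{g>T\}}g^r.
\end{equation}

The common part of $f$ and $g$ uses up a share of each constraint. To measure these shares, let
\[
f_1=f_0\one_{\{g\le T\}},\qquad P=\frac1u\int cf_1,\qquad Q=\int f_1^r.
\]
Then $0<\int c\phi\le u(1-P)$ and $\int_{\{g>T\}}g^r\le1-Q$. We apply Lemma~\ref{lem:maxent} to $\phi$ with $s=u(1-P)$, and use $\log(1-P)\le\log y+(1-P)/y-1$. Together with \eqref{eq:split} and \eqref{eq:head}, this gives
\begin{equation}\label{eq:master}
\frac{H(f)-H(g)}{\eps}\le(1+d+\beta)\log\frac1\eps+K+(d+\beta)\log y+\frac{(d+\beta)(1-y)-dP-\beta Q}{y}.
\end{equation}
The choice $y=1$ proves \eqref{eq:Lrbound}.

Next choose $y=1-b$. Then $T$ is a constant multiple of $\eps^{-\beta}$, so
\[
\int f_1\ge1-\eps-\int_{\{g>T\}}g\ge1-\eps-T^{1-r}=1-O(\eps).
\]
By the weighted arithmetic--geometric mean inequality and Lemma~\ref{lem:moment},
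\[
\frac{dP+\beta Q}{d+\beta}\ge\left(P^dQ^\beta\right)^{\frac1{d+\beta}}\ge b\left(\int f_1\right)^{\frac{1+d+\beta}{d+\beta}}\ge b-O(\eps).
\]
The implied constants depend only on $d$, $r$ and $u$. The last term of \eqref{eq:master} is therefore at most $C\eps$ for small $\eps$, with $C$ independent of $f$ and $g$, and
\[
H(f)-H(g)\le(1+d+\beta)\,\eps\log\frac1\eps+\left[K+(d+\beta)\log(1-b)\right]\eps+C\eps^2.
\]
The right side is positive and increasing for small $\eps$, so it also covers all pairs at smaller distances. This is the upper half of \eqref{eq:Lrexp}.

\emph{Lower bound.} We take a density with a tall narrow peak and move a fixed fraction of the peak into a wide tail. Lemma~\ref{lem:moment} provides a bounded density $f_b$, supported in some set $\{c\le R\}$, with $\int f_b^r=b$ and equality in \eqref{eq:moment}. By the definition of $b$, this equality means that $\int cf_b=bu$.

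Fix $0<y<1-b$, and let $\theta$ attain the maximum in \eqref{eq:kappa}. Put $M=(\theta y/\eps)^\beta$, and let $S$ be the sublevel set of $c$ with $\mu(S)=\eps/(\theta M)$. Then $M^r\mu(S)=y$, and $S$ shrinks to the origin as $\eps\to0$. Take $\phi_\eps$ from Lemma~\ref{lem:maxent} with this $R$ and $s=yu$. For small $\eps$, define
\[
g=M\one_S+N_\eps f_b\one_{\bar S},\qquad f=g-\theta M\one_S+\phi_\eps,
\]
where $N_\eps$ is chosen so that $\int g=1$. Then $N_\eps\to1$, the functions $g$ and $\phi_\eps$ are positive on disjoint sets, and $f,g$ are densities at distance $\eps$. Moreover,
\[
\int cg\to bu,\qquad \int cf\to(b+y)u,\qquad \int g^r\to b+y,\qquad \int f^r\le\int g^r+o(1).
\]
As $b+y<1$, both $mf$ and $mg$ lie in $\cC_r$ for small $\eps$. By \eqref{eq:identity} on $S$ and Lemma~\ref{lem:maxent},
\begin{align*}
H(f)-H(g)&=\eps\left[\log M+\frac{\eta(1-\theta)}{\theta}\right]+\int\eta(\phi_\eps)\\
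&=(1+d+\beta)\,\eps\log\frac1\eps+\left[K+(d+\beta)\log y\right]\eps+o(\eps).
\end{align*}
Letting $y\uparrow1-b$ completes the proof of Theorem~\ref{thm:Lr}.

\appendix

\begin{lemma}\label{lem:dual}
Let $(\cX,\mu,c,B)$ be admissible, $u>\int_Bc$ and $0<\eps\le1$. The minimum in \eqref{eq:Omega} exists. At any minimizer we have $a\le\lambda c_0$, and the function $f^*=\min\{1,\exp(a-\lambda c-\tau\one_{\bar B})\}$ satisfies
\[
\int f^*=1,\qquad \int cf^*=u,\qquad \int_{\bar B}f^*\le\eps,\qquad H(f^*)=\Omega(u,\eps).
\]
\end{lemma}

\begin{IEEEproof}
Elementary calculus gives
\begin{equation}\label{eq:conj}
\Psi(z)=\max_{0\le t\le1}\{\eta(t)+t+tz\},
\end{equation}
with the maximum at $t=\Psi'(z)=\min\{1,\ue^z\}$. Both $\Psi(z)$ and $\Psi'(z)$ lie in $(0,\ue^z]$, and $\int(1+c)\ue^{-\lambda c}<\infty$ for every $\lambda>0$. By dominated convergence, $D$ is finite and continuously differentiable for $\lambda>0$. With $f^*$ formed from the point $(a,\lambda,\tau)$,
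\begin{equation}\label{eq:grad}
\partial_aD=\int f^*-1,\qquad \partial_\lambda D=u-\int cf^*,\qquad \partial_\tau D=\eps-\int_{\bar B}f^*.
\end{equation}

For any $0\le f\le1$ with $\int(1+c)f<\infty$, \eqref{eq:conj} and $\eta(f)\ge0$ imply
\[
D\ge(a+1)\left(\int f-1\right)+\lambda\left(u-\int cf\right)+\tau\left(\eps-\int_{\bar B}f\right).
\]
Choose $t$ so large that $A=\bar B\cap\{c\le t\}$ has $1\le\mu(A)<\infty$. Choose $\zeta>0$ with $2\zeta\le\eps$ and $2\zeta t\le u-\int_Bc$. Taking $f=(1-\zeta)\one_B$ when $a+1<0$, and $f=\one_B+\zeta\one_A/\mu(A)$ otherwise, we get
\[
D\ge\zeta|a+1|+\frac\lambda2\left(u-\int_Bc\right)+\frac{\tau\eps}2.
\]
So a minimizing sequence is bounded, and it has a convergent subsequence. If $\lambda\to0$ along this subsequence, Fatou's lemma and $\mu(\cX)=\infty$ force $D\to\infty$. Hence the limit has $\lambda>0$ and is a minimizer.

At a minimizer, $\partial_aD=\partial_\lambda D=0$, $\partial_\tau D\ge0$ and $\tau\,\partial_\tau D=0$. By \eqref{eq:grad}, the three constraints on $f^*$ follow. Since $f^*$ attains the maximum in \eqref{eq:conj} pointwise,
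\[
D=H(f^*)+(a+1)\,\partial_aD+\lambda\,\partial_\lambda D+\tau\,\partial_\tau D=H(f^*).
\]
Finally, if $a>\lambda c_0$, then $f^*=1$ on $B$ and $f^*>0$ on $\bar B$, which contradicts $\int f^*=1$.
\end{IEEEproof}

The remaining lemmas concern the cost \eqref{eq:norm}. The first is the classical maximum entropy bound, with a family that attains it asymptotically.

\begin{lemma}\label{lem:maxent}
If $\phi\ge0$, $\int\phi=\eps>0$ and $\int c\phi\le s<\infty$, then
\begin{equation}\label{eq:maxent}
\int\eta(\phi)\le\eps\left[\log\frac1\eps+\gamma_d+d\log\frac s\eps\right].
\end{equation}
Conversely, for fixed $s,R>0$ there are functions $\phi_\eps\ge0$ that vanish on $\{c\le R\}$ and have $\int\phi_\eps=\eps$, such that, as $\eps\to0$, we have $\int c\phi_\eps\to s$, $\sup\phi_\eps\to0$, and $\int\eta(\phi_\eps)$ equals the right side of \eqref{eq:maxent} up to $o(\eps)$.
\end{lemma}

\begin{IEEEproof}
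Let $\lambda=d\eps/s$. By \eqref{eq:gibbs} with $k=\eps\,\ue^{-\lambda c}/Z(\lambda)$,
\[
\int\eta(\phi)\le\eps\log\frac{Z(\lambda)}{\eps}+\lambda s.
\]
This is \eqref{eq:maxent}, because $Z(\lambda)=\Gamma(d+1)\lambda^{-d}$.

For the converse, let $Z_R=\int_{\{c>R\}}\ue^{-\lambda c}$ and $\phi_\eps=\eps\,\ue^{-\lambda c}\one_{\{c>R\}}/Z_R$. As $\eps\to0$, we have $Z(\lambda)\to\infty$ and
\[
Z_R=Z(\lambda)-O(1),\qquad \int_{\{c>R\}}c\,\ue^{-\lambda c}=\frac d\lambda Z(\lambda)-O(1).
\]
Hence $\sup\phi_\eps\to0$ and $\int c\phi_\eps\to s$. The last claim follows from $\int\eta(\phi_\eps)=\eps\log(Z_R/\eps)+\lambda\int c\phi_\eps$.
\end{IEEEproof}

The next lemma is a form of the known moment--entropy inequality for R\'enyi entropy (see \cite{LYZ04}). We prove it in our normalization for completeness.

\begin{lemma}\label{lem:moment}
Let $1<r<\infty$. If $f\ge0$ and $f$, $cf$, $f^r$ are integrable, then
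\begin{equation}\label{eq:moment}
\left(\int cf\right)^d\left(\int f^r\right)^\beta\ge u_r^d\left(\int f\right)^{1+d+\beta}.
\end{equation}
For each $b>0$, exactly one density $f_b$ with $\int f_b^r=b$ gives equality, up to null sets. It is bounded and has bounded support.
\end{lemma}

\begin{IEEEproof}
Let $F=A(1-c/R)_+^\beta$, where
\[
A=\left(\frac{d+\beta+1}{\beta+1}\right)^\beta,\qquad R^d=\frac{\Gamma(d+\beta+1)}{A\,\Gamma(d+1)\Gamma(\beta+1)}.
\]
Then $F$ is a density under which $c/R$ has the beta distribution with parameters $d$ and $\beta+1$. Since $F^{r-1}=A^{r-1}(1-c/R)_+$, we get
\[
\int cF=\frac{dR}{d+\beta+1}=u_r,\qquad \int F^r=A^{r-1}\frac{\beta+1}{d+\beta+1}=1.
\]
For $s,t>0$, replacing $f(\bx)$ by $sf(\bx/t)$ multiplies $\int f$, $\int cf$ and $\int f^r$ by $st^n$, $st^{n+\alpha}$ and $s^rt^n$, respectively. Both sides of \eqref{eq:moment} are then multiplied by $(st^n)^{1+d+\beta}$. Apart from the trivial case $f=0$, we may therefore assume that $\int f=\int f^r=1$. By convexity, and because $F=0$ where $c>R$,
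\[
f^r-F^r\ge rF^{r-1}(f-F)\ge rA^{r-1}\left(1-\frac cR\right)(f-F).
\]
Integration gives $\int cf\ge u_r$. By strict convexity, equality holds only if $f=F$ a.e. The densities $f_b$ are the rescalings of $F$ with $st^n=1$ and $s^{r-1}=b$.
\end{IEEEproof}

\end{document}
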